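# Subthreshold moment analysis of neuronal populations driven by Poisson cluster inputs with arbitrary timescales

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical inputs are synchronized over durations comparable to the membrane time constant. Becker, Baccelli, and Taillefumier computed all stationary mixed voltage moments of feedforward conductance-based neurons when synapses and synchrony are both instantaneous. They left open what remains true when synchrony has its own timescales. We address this question for Poisson cluster drives, in which each event delivers arbitrary random conductance waveforms.

After extending the exact moment formula to these drives, we prove a sharp comparison. Suppose that excitation and inhibition are independent and that no event has dimensionless weight above $\ln 2$. Then the instantaneous variance formula, evaluated at the actual mean voltage, is an upper bound for every input rate and every waveform. The threshold $\ln 2$ is exact, and we find the optimal synaptic efficacy to use beyond it. We prove the analogous covariance bound under an explicit condition on the weights. In the limit of rare excitatory events, we find the exact threshold at every order.

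For bounded event weights, with excitation and inhibition possibly correlated, we also express every joint cumulant to leading order as a sum over hypertrees. The error bound is uniform in the rates, the timescales, and the number of inputs.

## Author summary

Exact formulas for the voltage fluctuations of a neuron are simplest when synchronous inputs arrive at the same instant and act without duration. Real inputs are spread out in time. Spreading has two opposite effects: more charge leaks away during an event, but less is lost to synaptic saturation. For independent excitatory and inhibitory events, we find the exact event size below which spreading cannot increase the voltage variance at a given mean voltage. We also give formulas, with proved error bounds, for correlations, skewness, and higher statistics when each event moves the voltage only a little.

## Introduction

The membrane voltage of cortical neurons is variable, skewed, and strongly correlated between cells. Becker and coauthors attribute these features to weak input synchrony [1, 2]. The main mathematical result of [1] is an exact formula for all stationary mixed moments of a feedforward population of conductance-based neurons. It assumes that synapses have zero duration and that synchronous inputs activate at exactly the same time. The authors identify this as the key limitation of their method. They report simulations in which their formulas stay accurate for jittered inputs, provided synchrony is measured over about twice the membrane time constant.

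Several earlier works allow finite timescales. Wolff and Lindner [3], Brigham and Destexhe [4], and Privault [5] give exact integral formulas for one neuron driven by Poisson conductance shot noise. Privault and Thieullen [6] treat additively filtered Hawkes inputs. Effective-time-constant approximations and their corrections appear in [4, 7, 8], and recently for delayed and bursty inputs in [9]. It is also known that simultaneous inputs need not produce the largest effect [10, 11]. To our knowledge, none of these works gives a comparison valid for all waveforms, or an error bound uniform in rates and timescales.

Here we remove both assumptions of instantaneity and keep the Poisson occurrence of events. Theorem 1 gives the exact mixed moments. It adapts the method of [3–5] and has the formula of [1] as a limit.

Our first main result, Theorems 2 and 3, determines when the instantaneous formulas are upper bounds. With independent excitation and inhibition, the variance formula is an upper bound at the actual mean voltage for event weights up to exactly $\ln 2$. The covariance formula is one under an explicit weight condition, which becomes sharp at low rates.

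Our second main result, Theorem 4, gives all joint cumulants to leading order, with a uniform error bound, when event weights are bounded. Proposition 5 then quantifies the single-window observation of [1] for the leading-order variance under independent excitation and inhibition.

The PASTA argument of [1] is unavailable because events now overlap. We replace it with a conservation equation that involves the neuron with one event added. The Harris–FKG inequality limits how far this event can reduce the covariance, which produces exactly the denominator found in [1]. The numerator is bounded by solving a deterministic control problem. Our results concern subthreshold feedforward dynamics and, like those of [1], nonnegative input correlations.

## Methods

### Conductance-based feedforward populations

Each neuron $a$ in a finite set obeys

$$
\dot V_a=\frac{v_a-V_a}{\tau_a}+\sum_{\alpha\in\{\mathrm e,\mathrm i\}}g_{\alpha,a}(t)\,(V_\alpha-V_a).\tag{1}
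$$

Here $g_{\alpha,a}$ is a conductance divided by the capacitance. The resting potential $v_a$ includes any constant current. We assume $V_{\mathrm i}<v_a<V_{\mathrm e}$ and put $\Delta=V_{\mathrm e}-V_{\mathrm i}$.

### Poisson cluster model for synchronous inputs

Events occur at the times $T_k$ of a Poisson process of rate $b$. They carry independent copies $x^k$ of a jointly measurable random *waveform* $x=(x_{\alpha,a})$, a family of nonnegative functions on $\mathbb R$. We set

$$
g_{\alpha,a}(t)=\sum_k x^k_{\alpha,a}(t-T_k),\qquad W_{\alpha,a}=\int x_{\alpha,a}(t)\,dt,
$$

and assume $\mathbb E[W_{\alpha,a}]<\infty$. The $W_{\alpha,a}$ are the dimensionless event weights of [1]. We write $x_a,g_a,W_a$ for the sums over $\alpha$.

A waveform may contain any number of spikes, with any delays, jitter, failures, and synaptic kernels. Stationary linear Hawkes inputs are included through their cluster representation [13]. Following [1], we call the drive *pool-specific* if each event is purely excitatory or purely inhibitory for the neurons considered. Excitation and inhibition are then independent.

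We identify each event with its time-shifted waveform. The events form a Poisson process $\mathcal N$ whose intensity $\Lambda$ is shift-invariant:

$$
\int F\,d\Lambda=b\,\mathbb E\int_{\mathbb R}F\big(x(t+\cdot)\big)\,dt.
$$

Put $X_a(s)=\int_{-s}^0x_a$ and $P_a(s)=\exp\big(-s/\tau_a-\int_{-s}^0g_a\big)$. The unique bounded solution of Eq. (1) on $\mathbb R$ is stationary, lies in $(V_{\mathrm i},V_{\mathrm e})$, and satisfies

$$
V_a(0)-v_a=\int_0^\infty P_a(s)\sum_\alpha(V_\alpha-v_a)\,g_{\alpha,a}(-s)\,ds.\tag{2}
$$

Voltages without a time argument are taken at time $0$, and $m_a=\mathbb E[V_a]$. For a list $B=(a_1,\dots,a_n)$ of neurons, with repetitions allowed, let

$$
\mu_B=\mathbb E\prod_j(V_{a_j}-v_{a_j}),\qquad M_B=\mathbb E\prod_j(V_{a_j}-m_{a_j}),
$$

and let $\kappa_B$ be the joint cumulant. The inverse effective time constant is $\lambda_a=1/\tau_a+b\,\mathbb E[W_a]$.

### The instantaneous limit

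The model of [1] corresponds to $x_{\alpha,a}=W_{\alpha,a}\,\epsilon^{-1}\mathbf 1_{[0,\epsilon]}$ with $\epsilon\to0$. For pool-specific drives, its covariance formula is

$$
M^0_{12}=\frac{1}{D_{12}}\sum_\alpha(V_\alpha-m_1)(V_\alpha-m_2)\,b\,\mathbb E\big[(1-e^{-W_{\alpha,1}})(1-e^{-W_{\alpha,2}})\big],\tag{3}
$$

where

$$
D_{12}=1/\tau_1+1/\tau_2+b\,\mathbb E[1-e^{-W_1-W_2}].
$$

We always evaluate Eq. (3) at the actual means $m_a$. Thus $M^0_{12}$ is the covariance of the instantaneous model with the same rate and weights, and with constant currents chosen to give the same mean voltages.

### Poisson calculus

For a functional $F$ of $\mathcal N$, let $F^x$ be its value after the event $x$ is added, and let $\nabla_xF=F^x-F$. We use four published facts.

**(P1) Laplace and Mecke formulas [14].** For $f\ge0$, $\mathbb E\exp(-\sum_{x\in\mathcal N}f(x))=\exp(-\int(1-e^{-f})\,d\Lambda)$. For $F\ge0$, the expected sum of $F(x^1,\dots,x^k,\mathcal N)$ over $k$-tuples of distinct events is $\int\mathbb E\,F(x^1,\dots,x^k,\mathcal N+\sum_l\delta_{x^l})\,d\Lambda^k$.

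**(P2) Harris–FKG inequality [14, 15].** Split the space of events into two measurable parts. Suppose two square-integrable functionals are nondecreasing under addition of events from the first part and nonincreasing under addition of events from the second. Then their covariance is nonnegative.

**(P3) Chaos expansion [15].** For square-integrable $F$, put $f_k=\mathbb E[\nabla^kF]$, and let $I_k$ be the multiple Wiener–Itô integrals. Then $F=\sum_{k\ge0}I_k(f_k)/k!$ with orthogonal terms, and $\mathbb E[F^2]=\sum_{k\ge0}\|f_k\|^2_{L^2(\Lambda^k)}/k!$. Moreover, $\operatorname{Var}F\le\int\mathbb E[(\nabla_xF)^2]\,d\Lambda$.

**(P4) Diagram formula [16, Theorem 3.1 and Remark 3.2].** Let $u_1,\dots,u_p$ be symmetric kernels with $|u_j|\le G^{\otimes k_j}$, where $G\in L^1(\Lambda)\cap L^p(\Lambda)$. A *diagram* is a partition of all their arguments into blocks of size at least two, each containing at most one argument of each kernel. Its value is the integral of $\bigotimes_ju_j$ after the arguments in each block are identified. Then $\mathbb E\prod_jI_{k_j}(u_j)$ is the sum over all diagrams. The joint cumulant is the sum over the diagrams that connect all $p$ kernels.

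## Results

### Exact mixed moments

Put $\xi_a=\sum_\alpha(V_\alpha-v_a)x_{\alpha,a}$. For $s\in\mathbb R_+^n$, put $Y_s=\exp(-\sum_jX_{a_j}(s_j))$.

**Theorem 1.** *For every Poisson cluster drive,*

$$
\mu_B=\int_{\mathbb R_+^n}\exp\Big(-\sum_j\frac{s_j}{\tau_{a_j}}-\int(1-Y_s)\,d\Lambda\Big)\sum_\pi\prod_{S\in\pi}\Big(\int Y_s\prod_{j\in S}\xi_{a_j}(-s_j)\,d\Lambda\Big)\,ds,\tag{4}
$$

*where $\pi$ runs over the partitions of $\{1,\dots,n\}$. In the instantaneous limit, these moments converge to those of [1].*

The proof is in S1 Appendix. Eq. (4) depends on the whole law of the waveform. The next two theorems show what can be deduced from the weights and mean voltages alone.

### Impact of timescales on individual voltage variability

Define the efficacy

$$
q(W)=\begin{cases}(1-e^{-W})^2,&0\le W\le\ln2,\\[2pt] \tfrac14+\tfrac12(W-\ln2),&W\ge\ln2,\end{cases}
$$

and put $c_\alpha=b\,\mathbb E[q(W_{\alpha,1})]$. Note that $q(W)>(1-e^{-W})^2$ for $W>\ln2$.

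**Theorem 2.**

*(i) For every pool-specific drive,*

$$
M_{11}\le\frac{c_{\mathrm e}(V_{\mathrm e}-m_1)^2+c_{\mathrm i}(V_{\mathrm i}-m_1)^2}{2/\tau_1+b\,\mathbb E[1-e^{-2W_1}]}.\tag{5}
$$

*In particular, $M_{11}\le M^0_{11}$ if $W_1\le\ln2$ almost surely.*

*(ii) For every Poisson cluster drive,*

$$
(D_{11}-c_{\mathrm e}-c_{\mathrm i})\,M_{11}\le c_{\mathrm e}(V_{\mathrm e}-m_1)^2+c_{\mathrm i}(V_{\mathrm i}-m_1)^2.\tag{6}
$$

*(iii) In each of (i) and (ii), $q$ is the smallest function vanishing at $0$ for which the inequality always holds. For every $W>\ln2$, some excitatory drive with $W_1=W$ has $M_{11}>M^0_{11}$.*

The proof is in S3 Appendix. At low rates, the extremal waveform of weight $W>\ln2$ starts with a pulse that takes the voltage halfway to $V_{\mathrm e}$. It then spends the remaining weight holding the voltage there.

#### Synchrony between excitation and inhibition

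Part (ii) allows any correlation and any lag between excitation and inhibition. Suppose $W_1\le w\le\ln2$. Since $q$ is convex and $q(0)=0$,

$$
q(W_{\mathrm e,1})+q(W_{\mathrm i,1})\le q(W_1)=(1-e^{-2W_1})\tanh(W_1/2).
$$

Hence $c_{\mathrm e}+c_{\mathrm i}\le D_{11}\tanh(w/2)$. For such weights, Eq. (5) therefore holds for all Poisson cluster drives after multiplying its right side by $(1+e^w)/2$.

#### Asynchronous inputs

For independent Poisson inputs, each spike is an event. If the synaptic weights of type $\alpha$ are at most $w_\alpha\le\ln2$, Eq. (5) gives

$$
M_{11}\le\max_\alpha\,(V_\alpha-m_1)^2\tanh(w_\alpha/2).
$$

Take the moderate cortical values of [1]: $w_{\mathrm e}=0.001$, $w_{\mathrm i}=0.004$, $V_{\mathrm e}=60$ mV, and $V_{\mathrm i}=-10$ mV. For $0\le m_1\le20$ mV, the variance is at most $1.8\ \mathrm{mV}^2$, whatever the rates, input numbers, and synaptic kinetics. The measured values quoted in [1] are $4$–$9\ \mathrm{mV}^2$.

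### Impact of timescales on voltage covariability

For pairs of neurons, the threshold depends on their relaxation rates. Define

$$
\ell_a^-=\frac1{\tau_a}+b\,\mathbb E[1-e^{-W_a}],\qquad
\ell_a^+=\lambda_a\max_{\alpha\ne\beta}\frac{|V_\alpha-v_a|/\tau_a+\Delta\,b\,\mathbb E[W_{\beta,a}]}{|V_\alpha-v_a|/\tau_a+\Delta\,b\,\mathbb E[1-e^{-W_{\beta,a}}]}.
$$

**Theorem 3.**

*(i) For a pool-specific drive, $0\le M_{12}\le M^0_{12}$ provided that, almost surely,*

$$
W_1\le\ln(1+\ell_2^-/\ell_1^+)\quad\text{and}\quad W_2\le\ln(1+\ell_1^-/\ell_2^+).\tag{7}
$$

*(ii) Fix $B$ with $n\ge2$ and positive weights $W_a$, and put $L=\sum_j1/\tau_{a_j}$. The inequality*

$$
\lim_{b\to0}\frac{M_B}{b}\le\frac1L\prod_j(V_{\mathrm e}-v_{a_j})(1-e^{-W_{a_j}})\tag{8}
$$

*holds for all deterministic excitatory waveforms with these weights if and only if $W_a\le\ln(\tau_aL)$ for every $a$ in $B$.*

The proof is in S4 Appendix. The right side of Eq. (8) is the instantaneous value. For equal membrane time constants, the threshold at order $n$ is $\ln n$. Since $\ell_a^\pm\to1/\tau_a$ as $b\to0$, part (ii) shows that condition (7) is sharp in that limit.

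If $W_a\le w$ and $\theta=(1-e^{-w})/w$, then $\ell_a^-\ge\theta\lambda_a$ and $\ell_a^+\le\lambda_a/\theta$. When $\lambda_1=\lambda_2$, condition (7) thus holds at every rate if $w\le\ln(1+\theta^2)$. This is true for $w=0.48$.

### Voltage skewness and higher cumulants

We now allow correlated excitation and inhibition, and assume $W_a\le w$ almost surely for some finite $w$. Put $H_a(x)=\int_0^\infty e^{-\lambda_as}x_a(-s)\,ds$, and define

$$
\eta=\max_{a\in B}\|H_a\|_{L^\infty(\Lambda)},\qquad\nu=\max_{a\in B}\int H_a^2\,d\Lambda.
$$

Thus $\eta$ is the peak linear response to one event, relative to the driving force. It is small when events are weak or are spread over a long time. Since $\int H_a\,d\Lambda\le1$, we have $\nu\le\eta\le w$.

Let $\bar m_a=(v_a/\tau_a+\sum_\alpha V_\alpha b\,\mathbb E[W_{\alpha,a}])/\lambda_a$. For events $x^1,\dots,x^k$, define

$$
h_a(x^1,\dots,x^k)=(-1)^{k-1}\sum_{l,\alpha}(V_\alpha-\bar m_a)\int_0^\infty e^{-\lambda_as}\,x^l_{\alpha,a}(-s)\prod_{l'\ne l}X^{l'}_a(s)\,ds.
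$$

A *hypertree* is a family $\mathcal T$ of subsets of $\{1,\dots,n\}$, each of size at least two, that connects $\{1,\dots,n\}$ and satisfies $\sum_{S\in\mathcal T}(|S|-1)=n-1$. Summing over hypertrees, set

$$
K_B=\sum_{\mathcal T}\int\prod_{j=1}^nh_{a_j}\big((x^S)_{S\in\mathcal T,\,S\ni j}\big)\prod_{S\in\mathcal T}\Lambda(dx^S).\tag{9}
$$

**Theorem 4.** *For $n\ge2$ and $w<\infty$, there is a constant $C$, depending only on $n$ and $w$, such that every Poisson cluster drive with $W_a\le w$ satisfies*

$$
|K_B|\le C\Delta^n\eta^{n-2}\nu,\qquad|\kappa_B-K_B|\le C\Delta^n\eta^{n-1}\nu,
$$

*and $|m_a-\bar m_a|\le C\Delta\eta$ for $a$ in $B$.*

The proof is in S5 Appendix. For $n=2$, let $\Gamma_{\alpha\beta}(t)=\int x_{\alpha,1}(0)\,x_{\beta,2}(t)\,d\Lambda$ be the conductance cross-covariance. Then

$$
K_{12}=\sum_{\alpha,\beta}\frac{(V_\alpha-\bar m_1)(V_\beta-\bar m_2)}{\lambda_1+\lambda_2}\int_0^\infty\big(e^{-\lambda_1t}\,\Gamma_{\alpha\beta}(t)+e^{-\lambda_2t}\,\Gamma_{\alpha\beta}(-t)\big)\,dt.\tag{10}
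$$

This is the effective-time-constant approximation [7, 8], now with a uniform error bound.

For $n=3$ there are four hypertrees. With excitation alone, an integration by parts gives

$$
\frac{K_{111}}{(V_{\mathrm e}-\bar m_1)^3}=\int H_1^3\,d\Lambda-3\lambda_1\int_0^\infty e^{-\lambda_1s}\Big(\int H_1X_1(s)\,d\Lambda\Big)^2ds.\tag{11}
$$

These are the shot-noise and conductance contributions to the skewness that Richardson and Gerstner identified for Poisson inputs [8]. In the instantaneous limit, the right side becomes $b\,\mathbb E[W_1^3]/(3\lambda_1)-(b\,\mathbb E[W_1^2]/\lambda_1)^2$, the two-term form found in [1].

### Synchrony measured over a single window

The small-weight variance formula of [1] for pool-specific drives is $\sum_\alpha(V_\alpha-\bar m_1)^2\,b\,\mathbb E[W_{\alpha,1}^2]/(2\lambda_1)$. In the instantaneous model, $b\,\mathbb E[W_{\alpha,1}^2]$ is the variance per unit time of the integrated conductance. Calibrating it over a window $T$ gives the prediction

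$$
K^{(T)}=\frac1{2\lambda_1T}\sum_\alpha(V_\alpha-\bar m_1)^2\operatorname{Var}\Big(\int_0^Tg_{\alpha,1}\Big).
$$

**Proposition 5.** *For every pool-specific drive with bounded weights and every $T>0$,*

$$
\lambda_1T\,e^{1-\lambda_1T}\,K^{(T)}\le K_{11}\le\coth(\lambda_1T/2)\,K^{(T)}.
$$

*The upper constant is optimal. For $T=2/\lambda_1$, we have $0.73\,K^{(T)}\le K_{11}\le1.32\,K^{(T)}$.*

The proof is in S6 Appendix. For these drives, $K_{11}\ge\nu\min_\alpha(V_\alpha-\bar m_1)^2$. By Theorem 4, $M_{11}=K_{11}(1+O(\eta))$ as long as $\bar m_1$ stays away from the reversal potentials.

## Discussion

### What the instantaneous model captures

The formulas of [1] can be applied to realistic synchrony in two ways. If they are given the total weight of each event, the pool-specific second-order formulas are upper bounds under the weight conditions of Theorems 2 and 3. If the variance formula is instead calibrated over twice the effective time constant, it determines the leading-order variance to within about 30%. This supports the window found numerically in [1], and suggests shortening it as the total conductance grows.

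### Limitations

At orders above two, we prove the comparison only in the limit of rare excitatory events. We do not know whether condition (7) is optimal at positive rates, or whether the terms $c_{\mathrm e}+c_{\mathrm i}$ can be removed from the left side of Eq. (6). We have not optimized the constant in Theorem 4. Hawkes clusters generally have unbounded weights, so only Theorems 1 and 2 apply to them. Recurrent coupling, spike resets, and negative input correlations are outside the model.

## Supporting information

### S1 Appendix. Exact moments and the conservation equation

*Proof of Theorem 1.* Eq. (2) reads

$$
V_a-v_a=\int_0^\infty P_a(s)\sum_{x\in\mathcal N}\xi_a(-s)\,ds.
$$

Multiply these expressions over $B$. Sort the resulting $n$-tuples of events by the partition $\pi$ that records which entries coincide. Adding an event multiplies $\prod_jP_{a_j}(s_j)$ by $Y_s$. The Mecke formula therefore gives the product over blocks in Eq. (4), times $\mathbb E\prod_jP_{a_j}(s_j)$. The Laplace formula identifies this expectation with the exponential factor. All interchanges are justified by $\int_0^\infty P_a(s)g_a(-s)\,ds\le1$.

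For the limit, fix $r>0$. Almost surely, for small $\epsilon$, the finitely many pulses that meet $[-r,0]$ are disjoint and contained in it. Across one pulse, the flow of Eq. (1) converges to

$$
V_a\mapsto e^{-W_a}V_a+(1-e^{-W_a})\sum_\alpha W_{\alpha,a}V_\alpha/W_a,
$$

read as the identity if $W_a=0$. This is the Marcus rule of [1]. The value at time $-r$ affects $V_a(0)$ by at most $\Delta e^{-r/\tau_a}$. Letting $r\to\infty$ gives almost sure convergence of the voltages, and bounded convergence gives that of the moments. ∎

For a polynomial $F$, stationarity gives $\mathbb E[\frac d{dt}F(V(t))]=0$. Applying the Mecke formula to the conductance terms yields

$$
\sum_a\frac{\mathbb E[(V_a-v_a)\,\partial_aF(V)]}{\tau_a}=\sum_{\alpha,a}\int x_{\alpha,a}(0)\,\mathbb E\big[(V_\alpha-V_a^x)\,\partial_aF(V^x)\big]\,\Lambda(dx).\tag{12}
$$

This replaces the PASTA equation. Related added-spike identities are used in [12] to derive response relations.

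### S2 Appendix. Response to one added event

Fix a neuron and drop its index, except in the totals $x_a$ and $g_a$. Put $Q_\alpha(s)=P(s)(V_\alpha-V(-s))$. The difference $u=V^x-V$ is the bounded solution of

$$
\dot u=-(1/\tau+g_a+x_a)u+\sum_\alpha x_\alpha(V_\alpha-V).
$$

Hence

$$
\nabla_xV=\sum_\alpha\int_0^\infty x_\alpha(-s)\,e^{-X(s)}\,Q_\alpha(s)\,ds.\tag{13}
$$

Let $\beta$ be the type other than $\alpha$, and put $d_\alpha=|V_\alpha-v|/\tau$. The function $U=|V_\alpha-V|$ solves $\dot U=-(1/\tau+g_a)U+d_\alpha+\Delta g_\beta$, so

$$
|Q_\alpha(s)|=\int_s^\infty P(r)\big(d_\alpha+\Delta g_\beta(-r)\big)\,dr.\tag{14}
$$

Write $\bar P=\mathbb E[P]$ and $\bar Q_\alpha=\mathbb E[Q_\alpha]$. Since $Q_\alpha$ has a fixed sign, (P1) gives

$$
|\bar Q_\alpha(s)|=\int_s^\infty\bar P(r)\phi_\alpha(r)\,dr,\qquad
\phi_\alpha(r)=d_\alpha+\Delta\,b\,\mathbb E\int x_\beta(t)\,e^{-\int_t^{t+r}x_a}\,dt.\tag{15}
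$$

Also $\bar P(s)=\exp(-s/\tau-\int(1-e^{-X(s)})\,d\Lambda)$, and so

$$
-\frac{\bar P'(s)}{\bar P(s)}=\frac1\tau+b\,\mathbb E\int x_a(t)\,e^{-\int_t^{t+s}x_a}\,dt\in[\ell^-,\lambda].
$$

**Pool-specific drives.** The function $\phi_\alpha$ is nonincreasing. For a pool-specific drive, its limit is $\phi_\alpha(\infty)=d_\alpha+\Delta b\,\mathbb E[1-e^{-W_\beta}]$. Eq. (15) gives

$$
\bar P(s)\phi_\alpha(\infty)/\lambda\le|\bar Q_\alpha(s)|\le\bar P(s)\phi_\alpha(s)/\ell^-.
$$

Therefore $\rho_\alpha=\bar Q_\alpha/(V_\alpha-m)$ satisfies $\rho_\alpha(0)=1$ and $-\rho_\alpha'/\rho_\alpha\in[\ell^-,\ell^+]$.

For an event $x$ of type $\alpha$, Eq. (13) and stationarity give $\mathbb E[V^x(t)]-m=(V_\alpha-m)\,z(t)$, where

$$
z(t)=\int_{-\infty}^tx_a(r)\,e^{-\int_r^tx_a}\,\rho_\alpha(t-r)\,dr.
$$

Put $\omega(t)=\int_{-\infty}^tx_a$. Using $0\le\rho_\alpha\le1$, and then differentiating, we obtain

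$$
0\le z\le1-e^{-\omega},\qquad\dot z=x_a(1-z)-\ell(t)\,z,\tag{16}
$$

for some measurable $\ell(t)\in[\ell^-,\ell^+]$.

**Rare events.** Let $x$ be a deterministic excitatory waveform. Let $z_a$ now solve $\dot z_a=x_a(1-z_a)-z_a/\tau_a$ with $z_a(-\infty)=0$. It satisfies Eq. (16) with $\ell=1/\tau_a$.

The difference between $V_a^x$ and $v_a+(V_{\mathrm e}-v_a)z_a$ solves a linear equation with decay rate at least $1/\tau_a$ and source bounded by $\Delta g_a$. Its expected absolute value is thus at most $\Delta\tau_abW_a$.

Apply Eq. (12) to $F=\prod_j(V_{a_j}-v_{a_j})$. The left side is $L\mu_B$. On the right side, use the identity

$$
\int\sum_jx_{a_j}(1-z_{a_j})\prod_{k\ne j}z_{a_k}\,dt=L\int\prod_jz_{a_j}\,dt,
$$

obtained by integrating the derivative of $\prod_jz_{a_j}$. This gives

$$
\mu_B=b\prod_j(V_{\mathrm e}-v_{a_j})\int\prod_jz_{a_j}\,dt+O(b^2).\tag{17}
$$

For $n\ge2$, $M_B-\mu_B$ is a linear combination of products of at least two such moments. So Eq. (17) also holds for $M_B$.

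### S3 Appendix. Variance bounds

**Lemma 1.** *Consider a pool-specific drive and two neurons, possibly equal. Then $M_{12}\ge0$ and*

$$
D_{12}M_{12}\le\sum_\alpha(V_\alpha-m_1)(V_\alpha-m_2)\,b\,\mathbb E\big[J(x)\,\mathbf 1_{\{x\text{ has type }\alpha\}}\big],\tag{18}
$$

*where $J(x)=\int[x_1(1-z_1)z_2+x_2(1-z_2)z_1]\,dt$ and $z_1,z_2$ are the normalized mean responses in Eq. (16).*

*Proof.* For $x$ of type $\alpha$,

$$
\mathbb E[(V_\alpha-V_1^x)(V_2^x-m_2)]=(V_\alpha-m_1)(V_\alpha-m_2)(1-z_1(0))z_2(0)-\operatorname{Cov}(V_1^x,V_2^x).
$$

By Eq. (12) with $F=(V_1-m_1)(V_2-m_2)$, the right side of Eq. (18) therefore equals

$$
\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big)M_{12}+\int\big(x_1(0)+x_2(0)\big)\operatorname{Cov}(V_1^x,V_2^x)\,\Lambda(dx).\tag{19}
$$

Put $V_a^{[s]}=V_a+Q_{\alpha,a}(s)$. This is the value at time $0$ of the solution of Eq. (1) started from $V_\alpha$ at time $-s$. Eq. (13) becomes

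$$
V_a^x=e^{-X_a(\infty)}V_a+\int_0^\infty x_a(-s)\,e^{-X_a(s)}\,V_a^{[s]}\,ds.
$$

For fixed $x$, this is a mixture with deterministic nonnegative coefficients.

The solutions that define $V_a$ and $V_a^{[s]}$ stay in $[V_{\mathrm i},V_{\mathrm e}]$. By the difference equation preceding Eq. (13), they are nondecreasing under addition of an excitatory event and nonincreasing under addition of an inhibitory event. By (P2), all their pairwise covariances are nonnegative. Hence

$$
\operatorname{Cov}(V_1^x,V_2^x)\ge e^{-X_1(\infty)-X_2(\infty)}M_{12}\ge0.
$$

Finally,

$$
\int(x_1(0)+x_2(0))\,e^{-X_1(\infty)-X_2(\infty)}\,d\Lambda=b\,\mathbb E[1-e^{-W_1-W_2}].
$$

So expression (19) is at least $D_{12}M_{12}$. ∎

*Proof of Theorem 2.* (i) The maximum of $2z(1-z)$ over $0\le z\le1-e^{-\omega}$ is $q'(\omega)$. Any function obeying the first bound in Eq. (16) therefore satisfies

$$
2\int x_a\,z(1-z)\,dt\le\int q'(\omega)\,d\omega=q(W_a).\tag{20}
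$$

Lemma 1, with the two neurons equal, now gives Eq. (5).

(ii) Write $D=D_{11}$ and $\psi_\alpha(s)=\mathbb E[Q_\alpha(s)^2]$. By stationarity,

$$
\psi_\alpha(s)=\mathbb E\big[(V_\alpha-V(0))^2\,e^{-2s/\tau-2\int_0^sg_a}\big].
$$

Differentiate, shift time back, and apply the Mecke formula. For almost every $s$,

$$
\psi_\alpha'(s)=-\frac2\tau\psi_\alpha(s)-2\int x_a(0)\,\mathbb E[Q^x_\alpha(s)^2]\,\Lambda(dx).
$$

Eq. (14) gives $|Q_\alpha^x(s)|\ge e^{-X(\infty)}|Q_\alpha(s)|$. Hence $\psi_\alpha'\le-D\psi_\alpha$, and $\psi_\alpha(s)\le e^{-Ds}\psi_\alpha(0)$.

The two terms in Eq. (13) have opposite signs, so the square of their sum is at most the sum of their squares. Minkowski's inequality then gives

$$
\mathbb E[(\nabla_xV)^2]\le\sum_\alpha\psi_\alpha(0)\,y_\alpha(0)^2,\qquad
y_\alpha(t)=\int_{-\infty}^tx_\alpha(r)\,e^{-\int_r^tx_\alpha-D(t-r)/2}\,dr.
$$

Here $\dot y_\alpha=x_\alpha(1-y_\alpha)-Dy_\alpha/2$. Multiply by $2y_\alpha$, integrate, and apply Eq. (20) to $x_\alpha$. This yields $D\int y_\alpha^2\,dt\le q(W_\alpha)$. The variance inequality in (P3) gives $DM_{11}\le\sum_\alpha c_\alpha\psi_\alpha(0)$. Since $\psi_\alpha(0)=(V_\alpha-m)^2+M_{11}$, this is Eq. (6).

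(iii) Take a narrow excitatory pulse of weight $\min(W,\ln2)$. If $W>\ln2$, follow it with the constant conductance $1/\tau$ for a time $\tau(W-\ln2)$. As the pulse width tends to zero, the function $z$ in Eq. (17) jumps to $\min(1-e^{-W},1/2)$, stays at $1/2$ during the plateau if there is one, and then decays at rate $1/\tau$. Thus $\int z^2\,dt\to\tau q(W)/2$.

Let $b\to0$ and then let the width tend to zero. The quantities $DM_{11}/b$ and $(D-c_{\mathrm e}-c_{\mathrm i})M_{11}/b$ both tend to $(V_{\mathrm e}-v)^2q(W)$, whichever finite efficacy defines $c_\alpha$. Since $m\to v$, no value smaller than $q(W)$ is admissible. In the same limit, $DM^0_{11}/b\to(V_{\mathrm e}-v)^2(1-e^{-W})^2$, which proves the last claim. ∎

### S4 Appendix. Covariance bound and higher-order thresholds

**Lemma 2.** *For $j=1,\dots,n$, let $x_j\ge0$ have integral $W_j<\infty$. Let $z_j$ satisfy Eq. (16) with a rate $\ell_j(t)$ bounded above and away from zero. Put $L(t)=\sum_j\ell_j(t)$ and $p_j(t)=\ell_j(t)/L(t)$. If $e^{-W_j}\ge p_j(t)$ for all $j$ and $t$, then*

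$$
\int\sum_jx_j(1-z_j)\prod_{k\ne j}z_k\,dt=\int L\prod_jz_j\,dt\le\prod_j(1-e^{-W_j}).
$$

*Proof.* Each $z_j$ vanishes at $\pm\infty$. Integrating the derivative of $\prod_jz_j$ gives the equality.

Put $y_j(t)=\exp(-\int_t^\infty x_j)$ and $\hat z_j=1-(1-z_j)y_j$. Thus $\hat z_j$ is the value that $z_j$ would reach if all the remaining weight were delivered at once. We have

$$
\hat z_j\ge z_j,\qquad\hat z_j(-\infty)=1-e^{-W_j},\qquad\frac{d\hat z_j}{dt}=-\ell_jz_jy_j.
$$

In particular, $1-\hat z_j\ge e^{-W_j}\ge p_j$. It suffices to show that $-\frac d{dt}\prod_j\hat z_j\ge L\prod_jz_j$ almost everywhere.

This is clear when some $z_j$ vanishes. Otherwise put $u_j=\hat z_j/z_j-1\ge0$. Then

$$
\frac{\hat z_j}{z_jy_j}=\frac{\hat z_j(1-z_j)}{z_j(1-\hat z_j)}=1+\frac{u_j}{1-\hat z_j}\le1+\frac{u_j}{p_j}.
$$

Jensen's inequality for $u\mapsto1/(1+u)$, with weights $p_j$, gives

$$
-\frac d{dt}\ln\prod_j\hat z_j\ge L\sum_j\frac{p_j}{1+u_j/p_j}\ge\frac L{1+\sum_ju_j}\ge\frac L{\prod_j(1+u_j)}=L\prod_j\frac{z_j}{\hat z_j}.
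$$

Multiplying by $\prod_j\hat z_j$ completes the proof. ∎

*Proof of Theorem 3.* (i) Condition (7) gives $e^{-W_1}\ge\ell_1^+/(\ell_1^++\ell_2^-)\ge p_1(t)$, and likewise for neuron 2. Lemma 2 yields $J(x)\le(1-e^{-W_1})(1-e^{-W_2})$. The factors $(V_\alpha-m_1)(V_\alpha-m_2)$ are positive, so Lemma 1 gives the result.

(ii) Sufficiency follows from Eq. (17) and Lemma 2 with $\ell_j=1/\tau_{a_j}$.

For necessity, suppose $W_a>\ln(\tau_aL)$, where $a$ occurs $k\ge1$ times in $B$. Deliver all weights in narrow pulses at time $0$, except that a weight $\epsilon$ for neuron $a$ is delayed to time $t$. Put $\zeta=1-e^{-(W_a-\epsilon)}$ and $\zeta_t=\zeta e^{-t/\tau_a}$. Let $Z=\prod_{j:a_j\ne a}(1-e^{-W_{a_j}})$.

Between pulses, $\prod_jz_{a_j}$ decays at rate $L$. In the limit of zero pulse width, $L\int\prod_jz_{a_j}$ is therefore the sum of its two jumps:

$$
Z\Big[\zeta^k+e^{-(L-k/\tau_a)t}\Big(\big(\zeta_t+(1-\zeta_t)(1-e^{-\epsilon})\big)^k-\zeta_t^k\Big)\Big].
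$$

At $t=0$ this equals $\prod_j(1-e^{-W_{a_j}})$. Its derivative there is

$$
Zk\epsilon\,\zeta^{k-1}\big(1/\tau_a-(1-\zeta)L\big)+O(\epsilon^2).
$$

This is positive for small $\epsilon$, because $e^{-W_a}L<1/\tau_a$. So Eq. (8) fails for small $t>0$ and sufficiently narrow pulses. ∎

### S5 Appendix. Joint cumulants

We prove Theorem 4. Throughout, $C$ denotes constants that depend only on $n$ and $w$.

**Step 1: exact differences.** Eq. (13) also holds when $x$ is a sum of events. Inclusion–exclusion gives

$$
\nabla^k_{x^1,\dots,x^k}V=\sum_{l,\alpha}\int_0^\infty x^l_\alpha(-s)\,e^{-X^l(s)}\prod_{l'\ne l}\big(e^{-X^{l'}(s)}-1\big)\,Q_\alpha(s)\,ds.\tag{21}
$$

The kernel $f_k=\mathbb E[\nabla^kV]$ is the same expression with $\bar Q_\alpha$ in place of $Q_\alpha$.

**Step 2: decay estimates.** Put $c=(1-e^{-2w})/(2w)$. Since $X(s)\le w$, we have $1-e^{-2X(s)}\ge2cX(s)$. Also $\int X(s)\,d\Lambda=(\lambda-1/\tau)s$. The Laplace formula gives

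$$
\bar P(s)\le\|P(s)\|_2\le e^{-c\lambda s},\qquad\|Q_\alpha(s)\|_2\le\Delta e^{-c\lambda s}.\tag{22}
$$

For $\Lambda$-almost every $x$, the continuous function $y(t)=H(x(t+\cdot))$ is bounded by $\eta$, and $x_a=\dot y+\lambda y$. The integral of $x_a$ over any interval of length $s$ is therefore at most $\eta(1+\lambda s)$. It follows that

$$
0\le\ln\bar P(s)+\lambda s\le\tfrac12\int X(s)^2\,d\Lambda\le\tfrac12\eta(1+\lambda s)\lambda s.
$$

Combined with Eq. (22), this gives $|\bar P(s)-e^{-\lambda s}|\le C\eta\,e^{-c\lambda s/2}$.

Similarly, $0\le\phi_\alpha(0)-\phi_\alpha(s)\le\eta(1+\lambda s)\phi_\alpha(0)$, where $\phi_\alpha(0)=\lambda|V_\alpha-\bar m|$. Inserting these estimates in Eq. (15), we obtain

$$
|\bar Q_\alpha(s)-(V_\alpha-\bar m)e^{-\lambda s}|\le C\Delta\eta\,e^{-c\lambda s/2}.\tag{23}
$$

At $s=0$ this is the bound on the mean.

**Step 3: kernel estimates.** Put $\delta=c/(4n)$ and

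$$
G(x)=\sum_{j=1}^n\int_0^\infty e^{-\delta\lambda_{a_j}s}\,x_{a_j}(-s)\,ds.
$$

Then $e^{-\delta\lambda s}X(s)\le G(x)$ for each neuron in $B$. For $k\le2n$, it follows that

$$
\int_0^\infty x_a^l(-s)\,e^{-c\lambda s/2}\prod_{l'\ne l}X^{l'}(s)\,ds\le\prod_{l'=1}^kG(x^{l'}).
$$

We also have, with every $X$ evaluated at $s$,

$$
0\le\prod_{l'\ne l}X^{l'}-e^{-X^l}\prod_{l'\ne l}(1-e^{-X^{l'}})\le k\eta(1+\lambda s)\prod_{l'\ne l}X^{l'}.
$$

Together with Eqs. (21)–(23), these bounds give, for $k\le2n$,

$$
\big(\mathbb E[(\nabla^kV)^2]\big)^{1/2}+|f_k|+|h|\le C\Delta\,G^{\otimes k},\qquad|f_k-h|\le C\Delta\eta\,G^{\otimes k}.\tag{24}
$$

The identity

$$
e^{-\delta\lambda s}=e^{-\lambda s}+(1-\delta)\lambda\int_0^se^{-\delta\lambda r}e^{-\lambda(s-r)}\,dr
$$

writes each summand of $G$ as a mixture of time shifts of $H_{a_j}$, with total mass $1/\delta$. By shift invariance and Minkowski's inequality, $G$ is integrable and

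$$
\int G^p\,d\Lambda\le C\eta^{p-2}\nu\qquad(2\le p\le2n).\tag{25}
$$

**Step 4: truncation.** Let $F=\sum_{k=1}^{2n-1}I_k(f_k)/k!$. Applying (P3) to $V$ and to $\nabla^{2n}V$ gives

$$
\|V-m-F\|_2^2\le\sum_{k\ge2n}\frac{\|f_k\|^2}{(k-2n)!}=\int\mathbb E[(\nabla^{2n}V)^2]\,d\Lambda^{2n}\le C\Delta^2\nu^{2n}.
$$

By (P4) and Eqs. (24)–(25), $\|F\|_{2n}\le C\Delta$. Also $|V-m|\le\Delta$. Write the cumulant in terms of moments, and replace each $V_{a_j}-m_{a_j}$ by its truncation, one at a time. By Hölder's inequality, the total change is at most $C\Delta^n\nu^n\le C\Delta^n\eta^{n-1}\nu$.

**Step 5: diagrams.** By (P4), the truncated cumulant is a sum of connected diagrams, whose number depends only on $n$. By Eqs. (24)–(25) and $\nu\le\eta$, a diagram with block sizes $p_1,\dots,p_r$ has absolute value at most

$$
C\Delta^n\prod_i(\eta^{p_i-2}\nu)\le C\Delta^n\,\eta^{\sum_i(p_i-1)-1}\,\nu.
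$$

Connectedness forces $\sum_i(p_i-1)\ge n-1$, with equality exactly when the sets of kernels met by the blocks are distinct and form a hypertree. Since $\eta\le w$, all other diagrams contribute at most $C\Delta^n\eta^{n-1}\nu$.

A hypertree in which $j$ belongs to $k_j$ sets arises from exactly $\prod_jk_j!$ diagrams. This cancels the factorials in the chaos expansion. The hypertree terms are thus Eq. (9) with the kernels $f_k$ in place of $h$. By Eq. (24), replacing $f_k$ by $h$ costs at most $C\Delta^n\eta^{n-1}\nu$. The same diagram estimate gives the bound on $K_B$. ∎

### S6 Appendix. Single-window calibration

We prove Proposition 5. Write $\lambda=\lambda_1$, $\chi(u)=\max(1-|u|,0)$, and $\Gamma=\sum_\alpha(V_\alpha-\bar m_1)^2\Gamma_{\alpha\alpha}\ge0$. Then

$$
2\lambda K_{11}=\int\Gamma(t)\,e^{-\lambda|t|}\,dt,\qquad2\lambda K^{(T)}=\int\Gamma(t)\,\chi(t/T)\,dt.
$$

The inequality $e^{u-1}\ge u$, with $u=\lambda(T-|t|)$, gives $e^{-\lambda|t|}\ge\lambda Te^{1-\lambda T}\chi(t/T)$. This proves the lower bound.

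The function $e^{-\lambda|t|}$ is convex on each interval $[kT,(k+1)T]$, so it lies below its linear interpolation:

$$
e^{-\lambda|t|}\le\sum_{k\in\mathbb Z}e^{-\lambda T|k|}\,\chi(t/T-k).
$$

Moreover,

$$
\int\Gamma_{\alpha\alpha}(t)\,\chi(t/T-k)\,dt=\frac1T\operatorname{Cov}\Big(\int_0^Tg_{\alpha,1},\int_{kT}^{(k+1)T}g_{\alpha,1}\Big).
$$

By Cauchy–Schwarz and stationarity, this is largest at $k=0$. The upper bound follows from $\sum_ke^{-\lambda T|k|}=\coth(\lambda T/2)$.

For optimality, split a fixed weight into $N$ equal narrow pulses spaced by $T$. As their width tends to zero, $K_{11}/K^{(T)}$ tends to $\sum_{|k|<N}(1-|k|/N)\,e^{-\lambda T|k|}$. This tends to $\coth(\lambda T/2)$ as $N\to\infty$. ∎
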